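# Partial Trace Regression and the Cost of Relaxing Complete Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial trace regression predicts a matrix from a matrix with a completely positive map. Ordinary positivity would already keep the predictions positive semidefinite, and the $m$-positive maps interpolate between the two constraints. We study how far a generalization guarantee extends along this scale. The setting is distribution-free and agnostic, with the normalized square loss, data between $0$ and $I$, and maps satisfying $\Phi(I)\preceq I$. For $n\times n$ matrices and any sufficiently small fixed accuracy, completely positive maps are learnable from $O(\log n)$ examples. We show that for every fixed $m$, any learner competing with the $m$-positive maps needs polynomially many. The exponent of $n$ is exactly $1,\frac12,\frac14,\frac16,\dots$ on successive ranges of accuracy, whose endpoints are $m^{-1/2},m^{-1/4},m^{-1/6},\dots$ up to constant factors. At a small fixed accuracy, polylogarithmically many examples suffice if and only if $m\ge n^{\Omega(1/\log\log n)}$.

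## 1. Introduction

**Partial trace regression.** Kadri et al. (2020) predict a $q\times q$ matrix $Y$ from a $p\times p$ matrix $X$ by fitting
$$\Phi(X)=\sum_{i=1}^rA_iXA_i^\top$$
under the square loss. Maps of this form are the completely positive maps. For Kraus rank $r$ and $l$ examples, their Theorem 4 bounds the generalization gap by $\sqrt{pqr/l}$, up to logarithms. They acknowledge that complete positivity may look restrictive, and give statistical, computational and empirical reasons for imposing it.

**Regression with $m$-positive maps.** A regression between covariance matrices only requires $\Phi$ to preserve positive semidefiniteness. One may therefore hope to extend the guarantee to positive maps, or at least to $m$-positive maps with $m$ large. Counting parameters does not reveal the cost, since each of these classes has order $p^2q^2$ parameters when the rank is unrestricted.

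For $q=1$ the constraints agree on symmetric inputs, and Aaronson (2007) showed that normalized positive functionals are learnable from $O(\log p)$ examples. For matrix outputs, work on channel tomography assumes complete positivity and aims at reconstruction (Kliesch et al., 2019; Chen et al., 2026).

The closest comparisons between the constraints are geometric. Szarek et al. (2011) estimated the volume of the $m$-positive maps, and Collins et al. (2015) constructed examples by free probability. Aubrun et al. (2024) placed the largest completely bounded norm of a unital $m$-positive map on $n\times n$ matrices between $c\sqrt{n/m}$ and $(2n-m)/m$. These volume and norm estimates are governed by the ratio $n/m$. In learning, we find that $m$ changes the *exponent* of $n$. We know of no earlier sample complexity separation between these classes.

**Contributions.** Let $n=\min(p,q)$. In the normalized setting of Section 2.2: i) we construct $m$-positive maps that force every learner to use $n^{1/(2j)}$ examples, up to a power of the accuracy $\varepsilon$, when $\varepsilon\le cm^{-1/(2j+2)}$, and $n$ examples in the same sense when $\varepsilon\le cm^{-1/2}$; ii) we prove a generalization bound that attains the exponent $1/(2j)$ when $\varepsilon\ge Cm^{-1/(2j)}$, and the exponent $1$ always; iii) we deduce how large $m$ must be for polylogarithmic sample complexity; iv) we show that imposing complete positivity can cost a constant amount of risk, even against $m$-positive maps with $m$ tending to infinity.

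## 2. Regression with $m$-Positive Maps

We first fix the model, then give the construction, the generalization bound and their consequences. All proofs are in the Supplementary Material.

### 2.1. Notations, Block Matrices and Words

**Notations.** $\mathbb M_p$ is the space of real $p\times p$ matrices, $\tau$ is the trace divided by the dimension, and $\|\cdot\|$ is the operator norm. Throughout, $n=\min(p,q)$, and $c,C$ are positive absolute constants.

**Block matrices.** For $Z=\sum_{a,b}Z_{ab}\otimes E_{ab}$, the partial trace is $\operatorname{ptr}Z=\sum_aZ_{aa}$ and the partial transpose is $Z^\Gamma=\sum_{a,b}Z_{ab}\otimes E_{ba}$. A vector has *Schmidt rank* at most $k$ if it is a sum of $k$ product vectors.

**Words.** Let $\mathcal F$ be the complex Hilbert space with an orthonormal basis $(e_\gamma)$ indexed by the words over $[K]=\{1,\dots,K\}$. Put $L_\alpha e_\gamma=e_{\alpha\gamma}$, and let $\bar\beta$ be the reversal of $\beta$. The *free Wick operators* are
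$$W_w=\sum_{w=\alpha\bar\beta}L_\alpha L_\beta^*.$$
They satisfy $W_\emptyset=I$, $W_w^*=W_{\bar w}$ and $W_we_\emptyset=e_w$. For each $a$, the $L_\alpha$ with $|\alpha|=a$ are isometries with orthogonal ranges. Treating each position of the cut separately gives the inequality of Haagerup (1979) and Bożejko (1991): for matrices $c_w$,
$$\Big\|\sum_{|w|=a}c_w\otimes W_w\Big\|\le(a+1)\|c\|_2,\qquad \|c\|_2^2=\sum_w\|c_w\|_F^2.\tag{1}$$

### 2.2. Model

**Definition 1.** (Normalized $m$-positive maps) A linear map is *$m$-positive* if applying it to each block of a positive semidefinite (PSD) $m\times m$ block matrix gives a PSD matrix. We write $\mathcal P_m$ for the $m$-positive maps $\Phi:\mathbb M_p\to\mathbb M_q$ with $\Phi(I)\preceq I$. The normalized completely positive maps form $\mathcal P_\infty=\bigcap_m\mathcal P_m$.

Examples are drawn independently from an arbitrary distribution on pairs with $0\preceq X\preceq I_p$ and $0\preceq Y\preceq I_q$. For a positive map, $\Phi(I)\preceq I$ says exactly that predictions stay in the range of the labels. The risk of a predictor $h$ is
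$$R(h)=\frac1q\,\mathbb E\|Y-h(X)\|_F^2,$$
and $\hat R(h)$ is its empirical version.

**Definition 2.** (Sample complexity) $N_m(\varepsilon)$ is the least $l\ge1$ for which some learner, given $l$ examples, returns $\hat h$ with
$$\mathbb ER(\hat h)\le\inf_{\Phi\in\mathcal P_m}R(\Phi)+\varepsilon$$
under every such distribution. The learner may be randomized, and $\hat h$ need not be linear or positive.

### 2.3. Construction and Lower Bound

Fix integers $m\ge1$, $j\ge0$ and $K\ge2$. Set
$$J=\max(1,2j),\qquad\theta=10^{-5}m^{-1/(2j+2)},\qquad\varphi_s=\frac{\theta^s}{s+1}\,\mathbf 1_{s\le J}.$$
For $\chi\in\{\pm1\}^K$, let $\chi(w)$ be the product of the signs of the letters of $w$.

We seek maps that respond to $K$ inputs with prescribed signs $\chi_i$ and strength of order $\theta$. Words of length one carry this response, and longer words restore positivity. The first lemma shows that, for $m$-positivity, the correction can stop at length $J$.

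**Lemma 1.** *For every unital $*$-representation $\pi$ of $B(\mathcal F)$ on a Hilbert space $\mathcal K$, every linear $V:\mathbb C^m\to\mathcal K$ and every $\chi$,*
$$\sum_w\varphi_{|w|}\,\chi(w)\,V^*\pi(W_w)V\otimes W_w\succeq0.$$

The second lemma transfers the Wick operators to matrices whose size is about the number of words used.

**Lemma 2.** *There is an absolute constant $C_0$ such that, if $n\ge m^5(C_0K)^J$, there are $G_w\in\mathbb M_n$, $|w|\le J$, with $G_\emptyset=I$, $G_w^\top=G_{\bar w}$ and the following properties.*

1. *$\|\sum_{|w|=a}c_wG_w\|\le2(a+1)\|c\|_2$ for all scalars $c_w$ and all $a\le J$.*
2. *$\frac1K\sum_i\tau(G_i^2)\ge\frac12$.*
3. *On the complex span $\mathcal S$ of $\{W_w:|w|\le J\}$, the linear map given by $T(I)=2I$ and $T(W_w)=G_w$ for $w\ne\emptyset$ is $m$-positive.*

We can therefore hide about $n^{1/J}$ signs in an $m$-positive map.

**Theorem 3.** (Lower bound) *Let $m\ge1$, $j\ge0$ and $J=\max(1,2j)$. If $0<\varepsilon\le cm^{-1/(2j+2)}$, then*
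$$N_m(\varepsilon)\ge c\,(n/m^6)^{1/J}\ge c\,\varepsilon^{12}n^{1/J}.$$

**Remark 1.** The proof of Lemma 1 reduces a radial kernel to Hankel matrices, an idea found in Haagerup et al. (2010). Lemma 2 is a form of strong convergence (Haagerup and Thorbjørnsen, 2005). The quantitative theorems of Chen et al. (2024) have constants depending on the number of matrices, which here grows as a power of $n$, so we give a direct proof. It uses the Poisson transform of Popescu (1999) and the observation from physics that large matrices of oscillators resemble free shifts (Gopakumar and Gross, 1995; Halpern and Schwartz, 1999).

### 2.4. Generalization

Call a linear functional $\omega$ on a tensor product of two complex matrix algebras *$k$-admissible* if $\omega(I)\le1$ and $\omega(\xi\xi^*)\ge0$ whenever $\xi$ has Schmidt rank at most $k$. Both terms of the loss that depend on $\Phi$ are given by such functionals.

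**Lemma 4.** *Let $\omega$ be $k$-admissible and $Z$ Hermitian. If $k\ge2$ or $Z=Z^\Gamma$, then*
$$|\omega(Z)|\le3\Big(\|Z\|+\sqrt{\|\operatorname{ptr}(Z^2)\|/k}\Big).$$

**Lemma 5.** *Let $k\ge2$, and let $\omega$ be $k$-admissible with $|\omega(Q)|\le\Lambda\|Q\|$ for all Hermitian $Q$. If $Z$ is a convex combination of tensor products of Hermitian contractions, then for every integer $j\ge1$,*
$$|\omega(Z)|\le9(k-1)^{-1/(2j)}+3\Lambda^{1/(2j)}\|Z\|.$$

**Theorem 6.** (Upper bound) *Let $d=\max(1,n/m)$ and $\Delta_l=\mathbb E\sup_{\Phi\in\mathcal P_m}|R(\Phi)-\hat R(\Phi)|$. For every distribution as in Section 2.2 and every integer $j\ge1$,*
$$\Delta_l\le C\sqrt{\frac{d\log(2pq)}l}\qquad\text{and}\qquad\Delta_l\le Cm^{-1/(2j)}+C\sqrt{\frac{d^{1/(2j)}\log(2pq)}l}.$$
*Consequently, after enlarging $C$, we have $N_m(\varepsilon)\le C\varepsilon^{-2}d\log(2pq)$ for $0<\varepsilon\le1$, and*
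$$N_m(\varepsilon)\le C\varepsilon^{-2}d^{1/(2j)}\log(2pq)\qquad\text{if }Cm^{-1/(2j)}\le\varepsilon\le1.$$
*Empirical risk minimization attains these bounds.*

**Remark 2.** Taking $m\ge n$ bounds the gap over $\mathcal P_\infty$ by $C\sqrt{\log(2pq)/l}$, for every Kraus rank. This uses our normalization and loss, which Theorem 4 of Kadri et al. does not assume.

A logarithm of $p$ is necessary. Let the inputs be uniform on the $\lfloor\log_2p\rfloor$ diagonal matrices that each record one binary digit of the row index. The maps $X\mapsto X_{aa}I$ realize every labelling of these inputs by $0$ and $I$. A learner that sees at most half of them has average risk at least $1/8$.

### 2.5. Application to the Choice of Constraint

Theorems 3 and 6 match on the ranges in Table 1. For each $j$, the corresponding range is nonempty once $m$ is large enough.

| Accuracy | $N_m(\varepsilon)$ |
|---|---|
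| $\varepsilon\le cm^{-1/2}$ | $n$ |
| $Cm^{-1/2}\le\varepsilon\le cm^{-1/4}$ | $n^{1/2}$ |
| $Cm^{-1/4}\le\varepsilon\le cm^{-1/6}$ | $n^{1/4}$ |
| $Cm^{-1/(2j)}\le\varepsilon\le cm^{-1/(2j+2)}$ | $n^{1/(2j)}$ |

*Table 1. Sample complexity, up to a fixed power of $\varepsilon$ and a factor $O(\log(2pq))$.*

The next statement also covers the transitions between these ranges.

**Corollary 7.** *There is an absolute $\varepsilon_0>0$ such that, for $m\ge2$, $0<\varepsilon\le\varepsilon_0$ and $\rho=\min\{1,\log(1/\varepsilon)/\log m\}$,*
$$c\,\varepsilon^{12}n^{\rho/2}\le N_m(\varepsilon)\le C\varepsilon^{-2}n^{4\rho}\log(2pq).$$
*In particular, for $p=q=n\to\infty$ and fixed $\varepsilon\le\varepsilon_0$, we have $N_m(\varepsilon)\le(\log n)^{O(1)}$ if and only if $\log m=\Omega(\log n/\log\log n)$.*

The saving in examples from complete positivity can come with a constant bias.

**Corollary 8.** *If $p=q=n$ is large enough and $m\le n^{c/\log\log n}$, some distribution as in Section 2.2 satisfies*
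$$\inf_{\mathcal P_\infty}R\ \ge\ \inf_{\mathcal P_m}R+\varepsilon_0/2.$$

## 3. Conclusion

For normalized matrix regression under the square loss, complete positivity gives logarithmic sample complexity without any rank constraint. At small accuracy, no fixed order of positivity does, whatever the learner. We determined the resulting exponents of the dimension outside constant-factor neighbourhoods of the accuracies $m^{-1/(2j)}$. The exact exponents within those neighbourhoods, and the optimal dependence on $\varepsilon$, remain open.

# Supplementary Material

The proofs use four standard facts.

**(F1)** (Paulsen, 2002, Chapters 3, 4 and 6.) A $k$-positive map with domain $\mathbb M_k(\mathbb C)$ is completely positive. So is a $k$-positive map from a unital self-adjoint subspace of $B(\mathcal F)$ into $\mathbb M_k(\mathbb C)$. By the Arveson and Stinespring theorems, the latter has the form $W\mapsto V^*\pi(W)V$ for a unital $*$-representation $\pi$ of $B(\mathcal F)$.

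**(F2)** (Kadison and Choi; see Paulsen, 2002, Chapter 3.) Let $\Phi$ be a positive map of complex matrix algebras with $\Phi(I)\preceq I$. Then $\Phi(M)^*\Phi(M)\preceq\Phi(M^*M)$ if $M$ is Hermitian or $\Phi$ is $2$-positive.

**(F3)** (Janson, 1997.) On polynomials in independent standard Gaussians $g_u$, with the $L^2$ inner product, the derivatives satisfy $[\partial_u,\partial_v^*]=\delta_{uv}$. If $h$ has degree at most $D$, then $\sum_u\|\partial_uh\|^2\le D\|h\|^2$. The Wick product ${:}g_{u_1}\cdots g_{u_s}{:}$ is a real polynomial of degree $s$, symmetric in its factors. Multiplication by it equals
$$\sum_{U\subseteq[s]}\ \prod_{t\in U}\partial_{u_t}^*\prod_{t\notin U}\partial_{u_t}.$$

**(F4)** (Matrix Hoeffding inequality; Tropp, 2012.) The average of $l$ i.i.d. Hermitian contractions of size $N$ has expected distance at most $C\sqrt{\log(2N)/l}$ from its mean, in operator norm.

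## A. Proof of Lemma 1

Conjugation by the unitary $e_\gamma\mapsto\chi(\gamma)e_\gamma$ multiplies $W_w$ by $\chi(w)$, so we may take $\chi=1$. By factoring $V$ through its range, we may take $V$ to be an isometry on a space of dimension at most $m$.

For letters $i,i'$ we have $W_{\alpha i}=L_{\alpha i}+W_\alpha L_i^*$ and $L_i^*L_{i'}=\delta_{ii'}I$. Expanding the product gives
$$W_{\alpha ii'\bar\beta}=W_{\alpha i}W_{\beta i'}^*-\delta_{ii'}W_\alpha W_\beta^*.\tag{2}$$

Let $P$ be the operator in the lemma and let $f=\sum_\gamma f(\gamma)\otimes e_\gamma$ be finitely supported. Define
$$F_a(\gamma)=\theta^a\sum_{|\alpha|=a}\pi(W_\alpha)^*Vf(\alpha\gamma),\qquad\|F_a\|^2=\sum_\gamma\|F_a(\gamma)\|^2.$$
Apply (1) to each of the at most $m$ coordinates of $f$, and then Cauchy–Schwarz. This gives
$$\|F_0\|=\|f\|,\qquad\|F_a\|\le(a+1)\theta^a\sqrt m\,\|f\|\le(2\theta)^a\sqrt m\,\|f\|.\tag{3}$$

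By the definition of $W_w$ and by (2),
$$\begin{aligned}\langle f,Pf\rangle&=\sum_{\alpha,\beta,\gamma}\varphi_{|\alpha|+|\beta|}\,\langle Vf(\alpha\gamma),\pi(W_{\alpha\bar\beta})Vf(\beta\gamma)\rangle\\&=\sum_\gamma\sum_{a,b\ge0}\kappa_\gamma(a+b)\,\langle F_a(\gamma),F_b(\gamma)\rangle,\end{aligned}$$
where $\kappa_\emptyset(s)=\theta^{-s}\varphi_s$ and $\kappa_\gamma(s)=\theta^{-s}(\varphi_s-\varphi_{s+2})$ for $\gamma\ne\emptyset$. The subtraction arises because the last term of (2) moves the common final letter of the two words to the front of $\gamma$.

We have $0\le\kappa_\gamma(s)\le1/(s+1)$, and $\kappa_\gamma(s)=0$ for $s>J$. For $s\le J$,
$$\kappa_\gamma(s)=\int_0^1t^s\mu_\gamma(t)\,dt+r_\gamma(s).$$
Here $\mu_\gamma(t)$ is $1$ or $1-\theta^2t^2$, hence at least $\frac12$. The remainder satisfies $0\le r_\gamma(s)\le\theta^2$ and vanishes for $s<J-1$.

Put $g^2=\sum_{a\le j}\|F_a\|^2\ge\|f\|^2$. We split $\langle f,Pf\rangle$ into three parts.

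*Integrals with $a,b\le j$.* For vectors $v_a$ in a Hilbert space,
$$\int_0^1\Big\|\sum_{a\le j}t^av_a\Big\|^2dt\ge144^{-j}\sum_{a\le j}\|v_a\|^2.$$
To see this, expand in the orthonormal Legendre polynomials of $[0,1]$. The coefficients of the $a$-th one have absolute sum at most $\sqrt{2a+1}\,6^a$, and $\sum_{a\le j}(2a+1)36^a\le144^j$. This part is therefore at least $\frac12144^{-j}g^2$.

*Remainders with $a,b\le j$.* At most three pairs contribute, and each has $\max(a,b)=j$. By (3), their total has absolute value at most $3\theta^2\|F_j\|g\le\sqrt m(2\theta)^{j+1}g^2$.

*Pairs with $\max(a,b)>j$.* Since $J\le2j+1$, the other index is at most $j$. As $\sum_{s\ge1}(s+1)^{-2}\le1$, Cauchy–Schwarz and (3) bound their total in absolute value by
$$2g\sum_{a>j}\|F_a\|\le4\sqrt m(2\theta)^{j+1}g^2.$$

Finally, $5\sqrt m(2\theta)^{j+1}=5(2\cdot10^{-5})^{j+1}\le\frac12144^{-j}$. Hence $\langle f,Pf\rangle\ge0$. ∎

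## B. Proof of Lemma 2

For $\mu=(x,y)\in[n]^2$, let $H_\mu=(E_{xy}+E_{yx})/\sqrt{2(n+1)}$, so that $\sum_\mu H_\mu^2=I$. Take independent standard Gaussians $g_{i\mu}$. For a word of length $s$, set
$$G_w=\sum_{\mu_1,\dots,\mu_s}H_{\mu_1}\cdots H_{\mu_s}\ {:}g_{w_1\mu_1}\cdots g_{w_s\mu_s}{:}\,.$$
Then $G_w^\top=G_{\bar w}$.

For $P=\sum c_w\otimes W_w\in\mathbb M_m(\mathbb C)\otimes\mathcal S$, write $P(G)=\sum c_w\otimes G_w$. From (1) and $W_we_\emptyset=e_w$,
$$\|P\|\le(J+1)^{3/2}\|c\|_2,\qquad\|c\|_2^2=\sum_{a\le m}\|P(e_a\otimes e_\emptyset)\|^2\le m\|P\|^2.\tag{4}$$
We will bound $\|P(G)\|$ in terms of $\|P\|$, for all $P$ at once.

**Step 1: two estimates.** Let $\mathcal H$ be the $\mathbb C^n$-valued polynomials in the $g_{i\mu}$ of degree at most $D$, where $\eta=2D/n\le1$. Put $A_i=\sum_\mu H_\mu\partial_{i\mu}$. For $f\in\mathcal H$ and scalar $h$ of degree at most $D$, we claim
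$$\sum_i\|A_if\|^2\le(1+\eta)\|f\|^2,\qquad\sum_{i,x}\|A_i(h\,e_x)\|^2\le\eta\|h\|^2.\tag{5}$$
The second follows from (F3) and $\|\sum z_\mu H_\mu\|_F^2\le\frac2{n+1}\sum|z_\mu|^2$.

For the first, take $f_i\in\mathcal H$ and write $A_i^*=\sum_\mu H_\mu\partial_{i\mu}^*$. The commutation relation gives
$$\Big\|\sum_iA_i^*f_i\Big\|^2=\sum_i\|f_i\|^2+\sum_{i,i',\mu,\nu}\langle\partial_{i'\nu}f_i,\ H_\mu H_\nu\,\partial_{i\mu}f_{i'}\rangle.$$
Expand $H_\mu H_\nu$ into four products of matrix units. Each resulting sum is $1/(2(n+1))$ times the inner product of the array $(\partial_{i',(y,z)}(f_i)_x)$ with a permutation of itself. This array has squared norm at most $D\sum\|f_i\|^2$. The last term is thus at most $\eta\sum\|f_i\|^2$, and duality proves the claim.

**Step 2: multiplication by $P(G)$.** We show that, for unit vectors $f,f'\in\mathbb C^m\otimes\mathcal H$ and an absolute $C_1\ge1$,
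$$|\langle f',P(G)f\rangle|\le(1+C_1^J\eta\sqrt m)\|P\|.\tag{6}$$
The entries $A_i^{xy}=A_i^{yx}$ of the $A_i$ are commuting differential operators. By (F3), $\langle f',P(G)f\rangle$ is the sum over $s\le J$ and $U\subseteq[s]$ of
$$\sum_{|w|=s}\ \sum_{x_0,\dots,x_s}\Big\langle\prod_{t\in U}A_{w_t}^{x_{t-1}x_t}f'_{x_0},\ \ c_w\prod_{t\notin U}A_{w_t}^{x_{t-1}x_t}f_{x_s}\Big\rangle.\tag{7}$$

*Initial segments $U$, including $\emptyset$.* On $\mathcal H$, put $B_i=A_i/\sqrt{1+\eta}$ and $B_\gamma=B_{\gamma_a}\cdots B_{\gamma_1}$ for $\gamma=\gamma_1\cdots\gamma_a$. With adjoints taken in $\mathcal H$, (5) allows us to define $\Pi=(I-\sum B_i^*B_i)^{1/2}$. The map
$$\iota f=\sum_\gamma e_\gamma\otimes\Pi B_\gamma f$$
is an isometry, because the sum of squared norms telescopes and $B_\gamma=0$ for $|\gamma|>D$. It satisfies $(L_i^*\otimes I)\iota=\iota B_i$. The terms (7) with $U$ an initial segment therefore add up to
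$$\Big\langle\iota f',\ \sum_w(1+\eta)^{|w|/2}(c_w\otimes W_w\otimes I)\,\iota f\Big\rangle.$$
By (4), this has absolute value at most $\|P\|+C^J\eta\|c\|_2$.

*Other sets $U$.* Regard position $0$ as belonging to $U$ and position $s+1$ as belonging to its complement. Call $x_t$ *shared* if exactly one of $t,t+1$ is in $U$. Every other index occurs on only one side of (7), and we sum it there. Then (7) becomes
$$\sum_w\sum_{x\text{ shared}}\langle u'(w_U,x),\ c_w\,u(w_{[s]\setminus U},x)\rangle,$$
whose absolute value is at most $\|c\|_2\|u'\|\|u\|$ by Cauchy–Schwarz.

To bound $\|u\|^2$, apply the maximal runs of consecutive positions outside $U$ one after another.

- The run containing $s+1$ applies a product of the $A_i$ to $f$. By (5), it costs a factor $1+\eta$ per letter.
- Any other run has both end indices shared. It replaces each scalar polynomial $h$ by the array $A_{w_t}\cdots A_{w_{t'}}(h\,e_x)$, indexed by its letters and by $x$. By (5), it costs $\eta$ for one letter and $1+\eta$ for each remaining letter.

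The same bounds hold for $u'$, starting from position $0$. Since $U$ is not an initial segment, each side has a run of the second kind. Hence $\|u'\|\|u\|\le\eta\,2^{s/2}$. Summing over $s$ and $U$ and using (4) proves (6).

**Step 3: a uniform norm bound.** Set
$$M=(J+1)^3m,\qquad\delta=\frac1{8M},\qquad k=\Big\lfloor\frac{\delta n}{2JC_1^J\sqrt m}\Big\rfloor,\qquad D=kJ.$$
Then $C_1^J\eta\sqrt m\le\delta$. Fix $P$ with $\|P\|=1$. Applying up to $k$ alternating factors $P(G),P(G)^*$ to a constant vector stays within degree $D$. Thus (6) gives
$$\mathbb E\operatorname{tr}\big[(P(G)^*P(G))^k\big]\le mn(1+\delta)^{2k}.$$
By Markov's inequality, $\|P(G)\|>(1+\delta)^2$ with probability at most $mn\,e^{-k\delta}$.

The space of such operators has real dimension at most $4m^2K^J$. Its unit sphere therefore has a $\delta$-net whose cardinality has logarithm at most $C^Jm^{5/2}K^J$. Also $k\delta\ge n/(C^Jm^{5/2})$ and $\log(mn)\le4\sqrt n$. If $C_0$ is large enough, the bound holds on the whole net with probability at least $3/4$. On this event,
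$$\|P(G)\|\le\frac{(1+\delta)^2}{1-\delta}\|P\|\le\Big(1+\frac1M\Big)\|P\|\qquad\text{for all }P.\tag{8}$$

**Step 4: the three properties.** Property 1 follows from (8) and (1).

The average in property 2 is a chi-square variable with $Kn(n+1)/2$ degrees of freedom, divided by its mean. By Chebyshev's inequality it is at least $\frac12$ with probability at least $3/4$. Fix an outcome for which this and (8) both hold.

For property 3, let $P\succeq0$, first with $c_\emptyset=I$. Since $P^2\preceq\|P\|P$, the identity in (4) gives $\|c\|_2^2\le m\|P\|$. The first inequality in (4) then gives $\|P\|\le M$. Applying (8) to $MI-P$ yields $P(G)\succeq-I$.

For general $P\succeq0$, add $tI$, conjugate by $(c_\emptyset+tI)^{-1/2}\otimes I$ and let $t\downarrow0$. We obtain $(\mathrm{id}_m\otimes T)(P)=P(G)+c_\emptyset\otimes I\succeq0$. ∎

## C. Proof of Theorem 3

Let $K=\lfloor(n/m^5)^{1/J}/C_0\rfloor$. If $K<2$, the first bound follows from $N_m\ge1$. Otherwise take the matrices of Lemma 2. Assume first that $p=q=n$.

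**The maps.** Define
$$\Psi_\chi(X)=\sum_{1\le|w|\le J}\varphi_{|w|}\,\chi(w)\,\tau(G_w^\top X)\,G_w,\qquad\Phi_\chi(X)=(1-\theta)\tau(X)I+\tfrac19\Psi_\chi(X).$$

We claim that $X\mapsto4\tau(X)I+\Psi_\chi(X)$ is $m$-positive. It suffices to test a rank-one block matrix $[v_av_b^\top]_{a,b\le m}$. With $V=[v_1\cdots v_m]$, its image is
$$\frac1n(\mathrm{id}_m\otimes T)\Big(\sum_{|w|\le J}\varphi_{|w|}\,\chi(w)\,V^\top T(W_w)V\otimes W_w\Big).$$
The map $V^\top T(\cdot)V$ is $m$-positive with values in $\mathbb M_m(\mathbb C)$. By (F1) and Lemma 1, the operator in parentheses is positive. Property 3 then proves the claim. Since $9(1-\theta)\ge4$, the map $\Phi_\chi$ is $m$-positive too.

By duality, property 1 gives
$$\sum_{|w|=a}\tau(G_w^\top X)^2\le4(a+1)^2\|X\|^2.\tag{9}$$
Using property 1 again, $\|\Psi_\chi(X)\|\le\sum_{a\ge1}4(a+1)\theta^a\|X\|\le9\theta\|X\|$. Hence $\Phi_\chi\in\mathcal P_m$ and
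$$\|\Phi_\chi(X)-\tau(X)I\|\le2\theta\|X\|.\tag{10}$$

**The distributions.** The matrices $S_i=G_i/4$ are symmetric contractions, and $\sum_i\tau(S_i)^2\le1$ by (9). Given $\chi$, draw $i\in[K]$ and $\sigma\in\{\pm1\}$ independently and uniformly, and set
$$X=\tfrac12(I+\sigma S_i),\qquad Y=\tfrac12(I+\sigma\chi_iS_i).$$
Write $R_\chi$ for the risk and $v=\frac1K\sum_i\tau(S_i^2)$. Averaging over $\sigma$ and using (10),
$$\begin{aligned}4R_\chi(\Phi_\chi)&=\tau\big((I-\Phi_\chi(I))^2\big)+\frac1K\sum_i\tau\big((\chi_iS_i-\Phi_\chi(S_i))^2\big)\\&\le v+12\theta^2+\frac2K-\frac2K\sum_i\chi_i\,\tau(S_i\Phi_\chi(S_i)).\end{aligned}$$

Now draw $\chi$ uniformly. Each $\mathbb E[\chi_i\chi(w)]$ is $0$ or $1$. Keeping only $w=i$,
$$\mathbb E\big[\chi_i\,\tau(S_i\Phi_\chi(S_i))\big]=\frac19\sum_{1\le|w|\le J}\varphi_{|w|}\,\mathbb E[\chi_i\chi(w)]\,\tau(G_wS_i)^2\ge\frac\theta{288}\,\tau(G_i^2)^2.$$
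By property 2 and convexity, the average over $i$ is at least $\theta/1152$. Since $\theta\le10^{-5}$,
$$4\,\mathbb ER_\chi(\Phi_\chi)\le v-\frac\theta{1000}+\frac2K.\tag{11}$$

**The learner.** A given index $i$ is absent from the sample with probability at least $1-l/K$. In that case $\chi_i$ is uniform and independent of the sample and of the test input. Every prediction then has expected loss at least $\tau(S_i^2)/4$. Thus any learner satisfies
$$4\,\mathbb ER_\chi(\hat h)\ge v-l/K.\tag{12}$$

For general $p,q$, pad $X$ with zeros, and replace $Y$ by $\lfloor q/n\rfloor$ diagonal copies padded with zeros. Compose $\Phi_\chi$ with the corresponding compression and repetition, which keeps it in $\mathcal P_m$. The right sides of (11) and (12) are both multiplied by $n\lfloor q/n\rfloor/q\ge\frac12$.

If $1\le l\le\theta K/6000$, subtracting (11) from (12) shows that some $\chi$ gives expected excess risk at least $\theta/16000$. So $N_m(\varepsilon)>\theta K/6000$ whenever $\varepsilon<\theta/16000$. The first bound of the theorem follows from $\theta\ge10^{-5}m^{-1/J}$. The second follows from $2j+2\le2J$, which gives $m^{-1/J}\ge\varepsilon^2$. ∎

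## D. Proof of Lemma 4

Let the second tensor factor have dimension $N$. Let $G$ be an $N\times k$ matrix of independent standard complex Gaussians, and put $[M]=G^*MG-(\operatorname{tr}M)I_k$. Wick's formula gives $\mathbb EGG^*=kI$, $\mathbb EG[M]G^*=k^2M$ and
$$\mathbb E\,G[M][M']G^*=k^3MM'+k^2\operatorname{tr}(MM')I+kM'M.$$
The three terms come from the three pairings that contract neither bracket with itself.

Let $A=\sum Z_{ab}\otimes[E_{ab}]$, which is Hermitian. For real $t$, the matrix $(I\otimes G)(A-tI)^2(I\otimes G)^*$ is a sum of terms $\xi\xi^*$ with $\xi$ of Schmidt rank at most $k$. Apply $\omega$, take expectations and choose $t=k\omega(Z)$. This gives
$$\omega(Z)^2\le\omega(Z^2)+\frac1k\,\omega\big(\operatorname{ptr}(Z^2)\otimes I\big)+\frac1{k^2}\,\omega\big(((Z^\Gamma)^2)^\Gamma\big).\tag{13}$$

We use three further observations. First, $\operatorname{ptr}((Z^\Gamma)^2)=\operatorname{ptr}(Z^2)$. Second, $\omega(Q\otimes I)\le\|Q\|$ for $Q\succeq0$. Third,
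$$(\operatorname{tr}M)I\pm M^\top=\tfrac12\sum_{a,b}(E_{ab}\pm E_{ba})\,M\,(E_{ab}\pm E_{ba})^*.\tag{14}$$

Let $\mathcal B$ consist of the Hermitian $Z$ with $\|Z\|\le1$ and $\|\operatorname{ptr}(Z^2)\|\le k$. When $k=1$, require also $\|Z^\Gamma\|\le1$. Put $b=\max_{\mathcal B}|\omega|$.

If $k\ge2$, then $\mathcal B$ is closed under squaring. The matrices $E_{ab}-E_{ba}$ have rank at most two, so (14) gives $\omega(Q^\Gamma)\le\omega((\operatorname{ptr}Q)\otimes I)$ for $Q\succeq0$. Then (13) yields $b^2\le b+\frac32$.

If $k=1$, then (14) gives $\|(Z^2)^\Gamma\|\le\|\operatorname{ptr}(Z^2)\|$. So $\mathcal B$ is closed under both squaring and $\Gamma$, and (13) yields $b^2\le2b+1$.

In both cases $b\le3$. Rescaling $Z$ proves the lemma. ∎

## E. Proof of Lemma 5

Let $t=\max\{3(k-1)^{-1/(2j)},\ \Lambda^{1/(2j)}\|Z\|\}$. Since $Z$ can be replaced by $-Z$, it suffices to prove $\omega(Z)\le3t$. For Hermitian contractions $X,Y$,
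$$2(I-X\otimes Y)=(I+X)\otimes(I-Y)+(I-X)\otimes(I+Y).$$
Hence $\omega(Z)\le1$, and we may assume $t\le1$.

The polynomial $1-x+x^{2j}$ is positive on $\mathbb R$, and its roots have modulus at most $2$. On $\mathbb R$ it therefore equals $|P(x)|^2$, where $P$ is monic of degree $j$ and its coefficients have absolute sum at most $3^j$. Consequently $P(Z/t)=(3/t)^jM$, where $M=\mathbb E[A\otimes B]$ for a random pair of contractions $(A,B)$.

We use Maurey's sampling method (Pisier, 1981). Let $F$ be the average of $k$ independent copies of $A\otimes B$. It sends product vectors to vectors of Schmidt rank at most $k$, so $\omega(FF^*)\ge0$. Also $\omega(AA^*\otimes BB^*)\le1$, because
$$I-AA^*\otimes BB^*=(I-AA^*)\otimes I+AA^*\otimes(I-BB^*).$$
Thus
$$0\le\mathbb E\,\omega(FF^*)\le(1-1/k)\,\omega(MM^*)+1/k.$$
It follows that
$$\omega(I)-\frac{\omega(Z)}t+\frac{\omega(Z^{2j})}{t^{2j}}\ \ge\ -\frac{(3/t)^{2j}}{k-1}\ \ge\ -1.$$
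Since $\omega(Z^{2j})\le\Lambda\|Z\|^{2j}\le t^{2j}$, we obtain $\omega(Z)\le3t$. ∎

## F. Proof of Theorem 6

**Passing to complex matrices.** Let $k=\max(1,\lfloor m/2\rfloor)$ and $d'=\max(1,n/k)\le3d$. A complex matrix $A+\mathrm iB$ is PSD exactly when $\begin{pmatrix}A&-B\\B&A\end{pmatrix}$ is. So for $m\ge4$, the complex-linear extension of $\Phi\in\mathcal P_m$ is $k$-positive.

For $m\le3$, extend $X\mapsto\Phi((X+X^\top)/2)$ instead. This extension is positive and makes the same predictions on symmetric inputs. In both cases we keep the name $\Phi$.

**Two functionals.** Define
$$\omega_1(X\otimes Y)=\tau(\Phi(X)Y^\top),\qquad\omega_2(X\otimes X')=\tau(\Phi(X)\Phi(X')^\top).$$
These are the vector state of $q^{-1/2}\sum_ae_a\otimes e_a$ composed with $\Phi\otimes\mathrm{id}$ and with $\Phi\otimes\Phi$.

Both are $k$-admissible. Indeed, write a vector of Schmidt rank at most $k$ as $(I\otimes V)\xi$ with $\xi\in\mathbb C^p\otimes\mathbb C^k$. Then $(\Phi\otimes\mathrm{id}_k)(\xi\xi^*)\succeq0$. The map $M\mapsto VMV^*$ is completely positive, and so is $M\mapsto\Phi(VMV^*)$ by (F1).

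Let $Z$ be Hermitian. If $k=1$, assume that it is a sum of tensor products of real symmetric matrices. We claim
$$|\omega_i(Z)|\le21\sqrt{d'}\,\|Z\|,\qquad i=1,2.\tag{15}$$
Whenever one tensor factor has dimension $n$, Lemma 4 with that factor traced out gives the bound $6\sqrt{d'}\|Z\|$. This covers $\omega_1$, and also $\omega_2$ when $p\le q$.

Suppose $q<p$, and put $Z'=(\mathrm{id}\otimes\Phi)(Z)$, so that $\omega_2(Z)=\omega_1(Z')$. When $k=1$, all vectors and isometries below can be taken real.

A unit eigenvector of $Z'$ has the form $(V\otimes I)\zeta$, with $V$ a $p\times q$ isometry. The functional $M\mapsto\langle\zeta,(\mathrm{id}_q\otimes\Phi)(M)\zeta\rangle$ is $k$-admissible and has a factor of dimension $q=n$. Evaluating it at $(V\otimes I)^*Z(V\otimes I)$ gives $\|Z'\|\le6\sqrt{d'}\|Z\|$.

For a unit vector $u$, put $M_s=(e_s\otimes I)^*Z(u\otimes I)$. These matrices are symmetric when $k=1$. By (F2),
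$$u^*\operatorname{ptr}(Z'^2)\,u=\sum_s\|\Phi(M_s)\|_F^2\le\operatorname{tr}\Phi\Big(\sum_sM_s^*M_s\Big)\le q\|Z\|^2.$$
Lemma 4 applied to $\omega_1(Z')$ now gives (15).

**The gap.** Let $\hat{\mathbb E}$ denote the sample average, and set
$$Z_1=\tfrac12(\mathbb E-\hat{\mathbb E})[X\otimes Y],\qquad Z_2=\tfrac12(\mathbb E-\hat{\mathbb E})[X\otimes X].$$
These matrices do not depend on $\Phi$, and they are convex combinations of tensor products of real symmetric contractions. We have
$$R(\Phi)-\hat R(\Phi)=(\mathbb E-\hat{\mathbb E})\tau(Y^2)-4\omega_1(Z_1)+2\omega_2(Z_2).$$
The first term has expected absolute value at most $l^{-1/2}$. By (F4), $\mathbb E\|Z_i\|\le C\sqrt{\log(2pq)/l}$.

Inequality (15) now gives the first bound on $\Delta_l$. For $m\ge4$ we have $k-1\ge m/5$, and Lemma 5 with $\Lambda=21\sqrt{d'}$ gives the second. For $m\le3$ the second is trivial, because the loss lies in $[0,1]$. Finally, empirical risk minimization has expected excess risk at most $2\Delta_l$. ∎

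## G. Proofs of Corollaries 7 and 8

Let $c<1<C$ be the constants in the conditions on $\varepsilon$ in Theorems 3 and 6, and take $\varepsilon_0=\min(c^2,1/C)$.

For the lower bound in Corollary 7, choose the least $j\ge0$ with $\varepsilon\le cm^{-1/(2j+2)}$. If $j=0$, Theorem 3 gives the exponent $1$. Otherwise minimality gives
$$\frac1{2j}>\frac{\log(c/\varepsilon)}{\log m}\ge\frac\rho2.$$

For the upper bound, the exponent $1$ suffices when $\rho\ge\frac14$. Otherwise $x=\log m/(2\log(C/\varepsilon))$ satisfies $x\ge1/(4\rho)>1$. Theorem 6 applies with $j=\lfloor x\rfloor$, and $1/(2j)\le1/x\le4\rho$.

For fixed $\varepsilon$ and $p=q=n$, both bounds are polylogarithmic exactly when $\rho\log n=O(\log\log n)$. This proves Corollary 7.

Suppose the conclusion of Corollary 8 fails for every distribution. By Remark 2, empirical risk minimization over $\mathcal P_\infty$ then shows $N_m(\varepsilon_0)=O(\log n)$. If $m\le n^{c'/\log\log n}$ with $c'$ small enough, Corollary 7 gives $N_m(\varepsilon_0)=\Omega(\log^2n)$, where for $m=1$ we use $N_1\ge N_2$. This is a contradiction for large $n$. ∎
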